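# A Short Proof of Automatic Debiasing for Dynamic Treatment Effects via Counterfactual Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Chernozhukov, Newey, Singh and Syrgkanis on dynamic treatments. The theorem says that the moment built from nested regressions and recursive Riesz representers identifies the counterfactual mean, is Neyman orthogonal, has mixed bias and is doubly robust. We show that, trajectory by trajectory, this moment equals the counterfactual outcome, plus a sum with mean zero, plus a sum whose mean is the mixed bias. All four claims follow by taking an expectation. The argument needs no prior identification theorem, no functional derivatives and no Taylor expansion, and the g-formula comes out as a corollary. The identity extends a classical one for inverse probability weights to implicitly defined weights and to states that need not record the history.

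## 1 Introduction

Automatic debiasing corrects a plug-in estimator with weights that are learned as Riesz representers. Chernozhukov, Newey, Singh and Syrgkanis [3] carried this method to dynamic treatments, where the mean outcome under a treatment sequence $\tau$ is given by nested regressions:

$$\theta(\tau)=\mathbb E[f_1(S_1,\tau_1)],\qquad f_t(S_t,T_t)=\mathbb E[f_{t+1}(S_{t+1},\tau_{t+1})\mid S_t,T_t].$$

Their main theorem [3, Theorem 2] adds one correction per period and shows that the resulting moment is valid, orthogonal and of mixed bias in the sense of [13]. It is the Riesz counterpart of the robust formulas based on propensity scores [2, 7, 12].

However, the proofs we know make two separate passes over time. The first is causal: a backward induction, going back to [9], identifies each $f_t$ with a conditional mean of a counterfactual. The second is statistical: it checks that the corrections vanish at the true nuisances and then expands the moment around that point. In [3] the expansion uses first and second directional derivatives and Taylor's formula. The shortest route we know replaces this calculus with direct bilinear algebra, as in off-policy evaluation [6, 15], but it still needs the first pass. Recent treatments [1, 4, 14] work with the nested functional, so identification is an input to them.

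Our proof makes one pass. We compare an arbitrary candidate regression with a counterfactual *outcome*, instead of with the true regression. Each correction is then a weighted difference of two consecutive counterfactual residuals, and one summation by parts produces the target outcome $Y^{(\tau)}$ itself. The direct expansion needs such a summation anyway. Here it also does the work of identification, and exogeneity and surrogacy each cost one equality. The true regressions never need a causal interpretation.

The closest earlier argument is the classical proof of double robustness, which rewrites an augmented inverse probability weighted score as the full-data outcome plus mean-zero terms. See [8] for one period and [16, Chapter 10], building on [11], for monotone missingness. That argument uses products of propensities, full histories and one fixed counterfactual, and its identity can fail under the assumptions of [3] (Remark 2). Our contribution is to show that it is restored when the counterfactual moves with the period, and that it then yields the whole theorem from the Riesz equations.

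The other ingredients also have precedents. Switching a counterfactual one period at a time is the idea behind structural nested models [10]. Related telescoping decompositions for balancing weights with full histories appear in [5, Theorem 1] and [17, Lemma 4.2]. The link between recursive Riesz representers and sequential balance is discussed in [14].

The proof consists of Lemma 1 and the argument following Theorem 2, and uses only elementary properties of conditional expectation. Section 5 settles an integrability point that [3] leaves implicit, and Section 6 covers the further extensions in [3].

## 2 Dynamic Treatment Regime

A trajectory $Z=(S_1,T_1,\dots,S_M,T_M,Y)$ consists of states $S_t$, discrete treatments $T_t$ and an outcome $Y$. Each treatment sequence has a counterfactual outcome, and $Y=Y^{(T_1,\dots,T_M)}$. Fix a sequence $\tau$. The target is $\theta(\tau):=\mathbb E[Y^{(\tau)}]$.

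The assumptions of [3] concern the outcome obtained by switching to $\tau$ in period $t$:

$$Y_t:=Y^{(T_1,\dots,T_{t-1},\tau_t,\dots,\tau_M)},\qquad 1\le t\le M+1.$$

These variables are taken to be integrable, so that the target and the assumptions make sense. By definition,

$$Y_1=Y^{(\tau)},\qquad Y_{M+1}=Y,\qquad Y_t=Y_{t+1}\ \text{ on }\{T_t=\tau_t\}.\tag{consistency}$$

The following conditions are imposed for $1\le t\le M$, with $(S_0,T_0)$ constant.

**ASSUMPTION 1 (Sequential Conditional Exogeneity).**

$$Y_t\perp\!\!\!\perp T_t\mid S_t.\tag{dynExog}$$

**ASSUMPTION 2 (Sequential Surrogacy).**

$$\mathbb E[Y_t\mid S_t,S_{t-1},T_{t-1}]=\mathbb E[Y_t\mid S_t].\tag{dynSurr}$$

**ASSUMPTION 3 (Sequential Positivity).** $\Pr(T_t=\tau_t\mid S_t)>0$ almost surely.

The state $S_t$ may or may not contain the past. By positivity, $g(S_t,T_t)=0$ almost surely implies $g(S_t,\tau_t)=0$ almost surely. Evaluating a regression at $\tau_t$ is therefore unambiguous.

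## 3 Riesz Representers as Balancing Weights

There are two sequences of nuisance functions. The regressions start from the convention $f_{M+1}(S_{M+1},\tau_{M+1}):=Y$ and run backward:

$$f_t(S_t,T_t):=\mathbb E[f_{t+1}(S_{t+1},\tau_{t+1})\mid S_t,T_t].\tag{regression}$$

The Riesz representers start from $a_0:=1$ and run forward:

$$\mathbb E[a_t(S_t,T_t)\,g(S_t,T_t)]=\mathbb E[a_{t-1}(S_{t-1},T_{t-1})\,g(S_t,\tau_t)]\quad\text{for all }g.\tag{Riesz}$$

From now on $a_t$ also denotes the random variable $a_t(S_t,T_t)$, and likewise for other weights.

In [3] the representers are assumed to exist in $L^2$. We need only that $a_t$ is integrable and that (Riesz) holds for bounded measurable $g$.

**Lemma 1 (Support and Balance).** *Almost surely, for $1\le t\le M$,*

$$a_t=0\ \text{ on }\{T_t\ne\tau_t\},\qquad \mathbb E[a_t\mid S_t]=\mathbb E[a_{t-1}\mid S_t].$$

*Proof.* Taking $g(s,d)=\operatorname{sign}(a_t(s,d))\,1\{d\ne\tau_t\}$ in (Riesz) gives $\mathbb E[\,|a_t|\,1\{T_t\ne\tau_t\}]=0$. Taking $g$ to be an arbitrary bounded function of the state gives the second claim. $\square$

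## 4 Automated Debiasing via Counterfactual Residuals

Let $f^*=(f_1^*,\dots,f_M^*)$ and $a^*=(a_1^*,\dots,a_M^*)$ be alternative nuisance values, again with $f^*_{M+1}(S_{M+1},\tau_{M+1}):=Y$. Write $\tilde f_t:=f_t^*-f_t$ and $\tilde a_t:=a_t^*-a_t$, so that $\tilde f_{M+1}=0$. The debiased moment is

$$m_M(Z;f^*,a^*):=f_1^*(S_1,\tau_1)+\sum_{t=1}^M a_t^*R_t^*,\qquad R_t^*:=f^*_{t+1}(S_{t+1},\tau_{t+1})-f_t^*(S_t,T_t).$$

Let $R_t$ be the same residual at the true regressions, and let $\theta^*(\tau):=\mathbb E[m_M(Z;f^*,a^*)]$. As the statement below presupposes, the terms of the moment are integrable at true and alternative values. These terms are $f_1(S_1,\tau_1)$, $f_1^*(S_1,\tau_1)$, and the products of $a_t$ or $a_t^*$ with $R_t$ or $R_t^*$.

Consider first a single period. The weight $a_1$ vanishes unless $T_1=\tau_1$, which gives the classical identity

$$m_1(Z;f^*,a)=Y^{(\tau)}+(a_1-1)\big(Y^{(\tau)}-f_1^*(S_1,\tau_1)\big).$$

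Given $S_1$, the two factors in the last term are independent and the first has mean zero. For several periods we will obtain one such term per period, with $a_t-a_{t-1}$ in place of $a_1-1$ and $Y_t$ in place of $Y^{(\tau)}$.

**Theorem 2 (Main Theorem; Theorem 2 of [3]).** *Under Assumptions 1–3, $\theta(\tau)=\mathbb E[m_M(Z;f,a)]$. Moreover, for all alternative values $f^*,a^*$:*

*(i) (Neyman orthogonality)* $\ \dfrac{d}{d\epsilon}\mathbb E[m_M(Z;f+\epsilon\tilde f,a+\epsilon\tilde a)]\Big|_{\epsilon=0}=0.$

*(ii) (Mixed bias)*

$$\theta^*(\tau)-\theta(\tau)=\sum_{t=1}^M\mathbb E\Big[\tilde a_t(S_t,T_t)\big(\tilde f_{t+1}(S_{t+1},\tau_{t+1})-\tilde f_t(S_t,T_t)\big)\Big].$$

*(iii) (Double robustness) $\theta^*(\tau)=\theta(\tau)$ whenever every period $t$ satisfies $\tilde a_t=0$ or $\tilde f_t=\tilde f_{t+1}=0$.*

As in [3], we take expectations term by term. This is legitimate when the products $a_tU_t$ and $a_{t-1}U_t$ below are integrable, for instance when their factors have finite variance. Section 5 removes this proviso.

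*Proof.* Define the counterfactual residuals

$$U_t:=Y_t-f_t^*(S_t,\tau_t),\qquad\text{so that } U_{M+1}=0.$$

On $\{T_t=\tau_t\}$, consistency gives $R_t^*=U_t-U_{t+1}$. Off this event $a_t=0$. Hence $a_tR_t^*=a_t(U_t-U_{t+1})$. Since also $f_1^*(S_1,\tau_1)=Y^{(\tau)}-a_0U_1$, collecting the coefficient of each $U_t$ gives

$$\boxed{\,m_M(Z;f^*,a^*)=Y^{(\tau)}+\sum_{t=1}^M(a_t-a_{t-1})\,U_t+\sum_{t=1}^M\tilde a_tR_t^*.\,}\tag{1}$$

The first sum has mean zero. Indeed, let $u_t:=\mathbb E[Y_t\mid S_t]-f_t^*(S_t,\tau_t)$, a function of $S_t$. Conditioning in turn on $(S_t,T_t)$, on $S_t$, and on $(S_t,S_{t-1},T_{t-1})$,

$$\mathbb E[a_tU_t]\overset{\text{(dynExog)}}{=}\mathbb E[a_tu_t]\overset{\text{(Lemma 1)}}{=}\mathbb E[a_{t-1}u_t]\overset{\text{(dynSurr)}}{=}\mathbb E[a_{t-1}U_t].\tag{2}$$

Therefore

$$\theta^*(\tau)-\theta(\tau)=\sum_{t=1}^M\mathbb E[\tilde a_tR_t^*].\tag{3}$$

By (regression), $\mathbb E[\tilde a_tR_t]=0$. So we may replace $R_t^*$ by $R_t^*-R_t$ in (3), which is (ii).

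Under the condition in (iii), every summand in (ii) vanishes. The case $(f^*,a^*)=(f,a)$ is the representation of $\theta(\tau)$. Finally, scaling $(\tilde f,\tilde a)$ by $\epsilon$ scales the right side of (ii) by $\epsilon^2$, which gives (i). $\square$

**Remark 1 (Identification as a corollary).** Choosing $f^*=f$ and $a^*=0$ in (iii) gives the g-formula $\theta(\tau)=\mathbb E[f_1(S_1,\tau_1)]$, which [3] proves beforehand as its Theorem 1. Choosing $f^*=0$ and $a^*=a$ gives the weighting formula $\theta(\tau)=\mathbb E[a_MY]$, whenever $a_MY$ is integrable.

**Remark 2 (Why the counterfactual must move).** If each state contains the whole past, then $a_t$ and $a_{t-1}$ vanish on trajectories that left $\tau$ before period $t$. One may then replace every $Y_t$ in (1) by $Y^{(\tau)}$, and for $a^*=a$ this is the classical identity.

For general states that replacement is false. Take $M=2$, constant states, independent fair coins $T_1,T_2\in\{0,1\}$ and $\tau=(1,1)$. Let the four counterfactual outcomes be independent standard normals, independent of the coins. Assumptions 1–3 hold and $a_t=2T_t$. At $f^*=0$ and $a^*=a$ the moment is $2T_2Y$, whereas the replacement would give $2T_2Y^{(1,1)}$. These differ almost surely on $\{T_1=0,T_2=1\}$.

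## 5 Extension: Heavy Tails

Theorem 2 requires no moment conditions beyond those in its statement. First, integrable representers always exist under Assumption 3. Conditioning on $S_t$ shows that

$$a_t=\frac{1\{T_t=\tau_t\}}{\Pr(T_t=\tau_t\mid S_t)}\,\mathbb E[a_{t-1}\mid S_t]$$

is nonnegative, has mean one and solves (Riesz). It is the only solution, since bounded test functions determine an integrable function.

Next we derive (3) without assuming that $a_tU_t$ and $a_{t-1}U_t$ are integrable. It suffices to telescope with $u_t$ in place of $U_t$. Put $v_t:=\mathbb E[Y_t\mid S_t]$ for $t\le M$, and put $v_{M+1}:=Y$ and $u_{M+1}:=0$. On $\{T_t=\tau_t\}$,

$$\mathbb E[v_{t+1}\mid S_t,T_t]=\mathbb E[Y_{t+1}\mid S_t,T_t]=\mathbb E[Y_t\mid S_t,T_t]=v_t.\tag{4}$$

The first equality is (dynSurr) with the tower law, and is trivial for $t=M$. The other two are consistency and (dynExog).

Suppose $a_tu_{t+1}$ is integrable, as it is for $t=M$. Then

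$$a_t(R_t^*+u_{t+1})=a_t\big(v_{t+1}-f_t^*(S_t,T_t)\big)$$

is integrable. By (4) and Lemma 1, its conditional mean given $(S_t,T_t)$ is $a_tu_t$. The weights are nonnegative, so Lemma 1 gives $\mathbb E[a_{t-1}|u_t|]=\mathbb E[a_t|u_t|]<\infty$, and then

$$\mathbb E[a_tR_t^*]=\mathbb E[a_{t-1}u_t]-\mathbb E[a_tu_{t+1}].$$

This therefore holds for $t=M,\dots,1$. The right sides sum to $\mathbb E[u_1]=\theta(\tau)-\mathbb E[f_1^*(S_1,\tau_1)]$, which proves (3). The rest of the proof is unchanged.

Display (4) is the one-period step of the identification argument in [3]. With positivity it gives $f_t(S_t,\tau_t)=v_t$ successively for $t=M,\dots,1$, so the conditional expectations in (regression) also always exist.

## 6 Extension: Nested Non-Linear Functionals

Theorems 6–8 of [3] allow non-linear moments, instruments and changes of measure. There the target is defined by the recursion, so no causal pass is needed, and our summation by parts reduces to the usual direct expansion. We record it for completeness in the setting of their Theorem 8, which contains the other two.

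The $j$-th coordinate of $f_t$ now has regressors $X_{t,j}$, instruments $V_{t,j}$ and data distribution $D_{t,j}$. For a vector $b$ of functions of the instruments and a random vector $F$, write

$$\langle b,F\rangle_t:=\sum_j\mathbb E_{Z\sim D_{t,j}}[b_j(V_{t,j})F_j].$$

Write also $\langle\mu_0,F\rangle_0:=\mathbb E_{Z\sim D}[F]$, where $D$ is the target distribution. Abbreviate $m_t(Z;f_t)$ to $m_t(f_t)$, set $m_{M+1}:=Y$, and let $m_1$ be any one coordinate of the identifying moment at the true parameter. The defining moment restrictions give

$$\langle\mu_0,m_1(f_1)\rangle_0=0,\qquad\langle b,\,m_{t+1}(f_{t+1})-f_t\rangle_t=0\quad\text{for all }b.\tag{5}$$

Let $\partial m_t[h]$ be the derivative of $m_t$ at $f_t$, linear in the direction $h$. The weights $\mu_t$ of [3] are chosen so that their conditional means given the regressors represent the functional $h\mapsto\langle\mu_{t-1},\partial m_t[h]\rangle_{t-1}$. By the tower law,

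$$\langle\mu_t,h\rangle_t=\langle\mu_{t-1},\partial m_t[h]\rangle_{t-1}.\tag{6}$$

The debiased moment is

$$\mathcal M(f^*,\mu^*):=\langle\mu_0,m_1(f_1^*)\rangle_0+\sum_{t=1}^M\langle\mu_t^*,\,m_{t+1}(f_{t+1}^*)-f_t^*\rangle_t.$$

At $f^*=f$ the corrections vanish by (5), so it identifies the same parameter as the original moment. As in [3], the pairings are assumed to exist and to permit differentiation under the expectation.

**Theorem 3 (Non-Linear Functionals).** *Let $\tilde\mu_t:=\mu_t^*-\mu_t$ and $\Delta_t:=m_t(f_t^*)-m_t(f_t)$, with $\Delta_{M+1}=0$. Then*

$$\mathcal M(f^*,\mu^*)=\sum_{t=1}^M\langle\mu_{t-1},\,\Delta_t-\partial m_t[\tilde f_t]\rangle_{t-1}+\sum_{t=1}^M\langle\tilde\mu_t,\,\Delta_{t+1}-\tilde f_t\rangle_t.$$

*In particular $\mathcal M$ is Neyman orthogonal. If every $m_t$ is affine, the first sum vanishes and the second is the mixed bias.*

*Proof.* Subtracting (5) with $b=\mu_t^*$ gives

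$$\mathcal M(f^*,\mu^*)=\langle\mu_0,\Delta_1\rangle_0+\sum_{t=1}^M\langle\mu_t+\tilde\mu_t,\,\Delta_{t+1}-\tilde f_t\rangle_t.$$

The terms without $\tilde\mu$ regroup as $\sum_t\big(\langle\mu_{t-1},\Delta_t\rangle_{t-1}-\langle\mu_t,\tilde f_t\rangle_t\big)$, which is the first sum by (6). When $(\tilde f,\tilde\mu)$ is scaled by $\epsilon$, the first sum is $o(\epsilon)$ and the second is $O(\epsilon^2)$. $\square$

The affine case with $V_{t,j}=X_{t,j}$ also gives Theorem 1 and Lemma 1 of the revised paper [4].
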